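# ON THE TERMINATION OF PHASE I IN A BARRIER FUNCTION METHOD OF CENTERS FOR OPTIMAL CONTROL PROBLEMS WITH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks whether phase I of the Polak-Yang-Mayne barrier function method of centers ever ends. We assume a well-posed solution, a uniform constraint qualification, nearly optimal centers, and sufficiently small shift parameters. If no Lagrange multiplier has a bounded density, then for every scale factor there is an open set of initial controls from which no iterate is feasible and convergence is sublinear. The violation after $i$ steps is always $O(1/i)$, and this order is attained. For convex problems with a unique, bounded multiplier, we find the critical scale factor in closed form, under a regularity condition that we verify for a class of first order state constraints. Finally, if the cost is allowed to rise by a power $\theta$ of the violation, then phase I ends on all problems satisfying our assumptions if and only if $\theta<1/2$.

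## 1. Introduction

A phase I - phase II method accepts an infeasible initial point and works on the constraints and the cost together. Since a control is often usable only when it is feasible, it matters whether phase I ends. In [Pol.1], Polak, Yang and Mayne proposed such a method for minimizing a cost $f(u)$ subject to a continuum of constraints $\phi(u,t)\le0$. Let $\psi(u)=\max_t\phi(u,t)$. Apart from a small shift of the denominators, the successor of an infeasible control $u'$ minimizes

$$\frac{1}{f(u')+\gamma\psi(u')-f(u)}+\int\frac{dt}{\psi(u')-\phi(u,t)} .\tag{1.1}$$

They take $\gamma=2$, note in a footnote that any $\gamma>1$ can be used, and study the accumulation points. They do not ask whether an iterate ever becomes feasible, or how this depends on $\gamma$.

Earlier results suggest a benign answer. Methods of centers go back to Huard [Hua.1], and linear rates from a feasible start were established in [Pir.1, Mif.1] for finitely many constraints. Combined methods were developed in [Pol.2]. Polak and He [Pol.3] introduced a steering parameter, of which $\gamma$ is the analog, and proved linear convergence for a feasible directions method that works with the max function itself. The integral barrier in (1.1) comes from [Pol.4]. Later function space analyses of integral barriers, such as [Sch.1, Sch.2, Mal.1, Azm.1], concern barrier problems posed in the interior of the feasible set. We know of no earlier result on the termination or the rate of phase I for an integral barrier.

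We will see that the answer depends on the multiplier measure. Our results, under the assumptions of Section 2 and with small shifts, are as follows.

(i) If no multiplier has a bounded density, then no value of $\gamma$ guarantees that phase I ends, and convergence can be sublinear. This case is common, because multipliers of higher order state constraints typically have atoms [Jac.1].

(ii) The violation is always $O(1/i)$. For constraints of order at least two and the runs in (i), an atom at a transversal terminal contact gives the exact order $1/i$. An atom at a regular touch point gives $1/i^3$, if there is no contact at the ends of the horizon.

(iii) Suppose that the problem is convex, that its multiplier is unique and has a bounded density $\hat\rho$, and that the multiplier estimates do not overshoot (Assumption 4.2). Let $M=\|\hat\rho\|_\infty$, $\Lambda=\int\hat\rho$, and $H=\int\sqrt{\hat\rho}$. Then phase I always ends if $\gamma>\gamma^*$, and can fail to end if $\gamma<\gamma^*$, where

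$$\gamma^*\triangleq\sqrt M\left(\sqrt{1+H}-\sqrt{H-\Lambda/\sqrt M}\right)^2 .\tag{1.2}$$

(iv) Replacing $\gamma\psi$ in the first denominator of (1.1) by $\gamma\psi^\theta$, with $0<\theta<1/2$, makes phase I finite. No exponent $\theta\ge1/2$ does so for all problems.

In Section 2 we state the algorithm and estimate one step. We prove (i) and (ii) in Section 3, (iii) in Section 4, and (iv) in Section 5. Section 6 contains examples solved in closed form.

## 2. A Phase I - Phase II Method of Centers

Let $U\subset\mathbb R^m$ be compact and convex, and let $G$ be the set of measurable controls $u:[0,1]\to U$, with the $L_2$ metric. Let $x^u$ solve $\dot x=h(x,u)$, $x(0)=x_0$, and let $f(u)=g^0(x^u(1))$.

We index the constraints by a set $T$, the disjoint union of one copy of $[0,1]$ for each state constraint and one isolated point for each end-point constraint. Thus $\phi(u,t)$ is $g^j(x^u(t))$ or $g^j(x^u(1))$. The measure $dt$ on $T$ is Lebesgue measure on the intervals and has unit mass at the isolated points. The problem is

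$$\mathbf P:\quad\min\{f(u)\mid\psi(u)\le0,\ u\in G\},\qquad\psi(u)\triangleq\max_{t\in T}\phi(u,t).\tag{2.1}$$

**Assumption 2.1.** The functions $h$, $g^j$ have locally Lipschitz derivatives, and $h$ grows at most linearly in $x$. □

It is standard (see [Pol.5]) that there is then a $K<\infty$ such that, for all $u,w\in G$, $t\in T$ and $\tau\in[0,1]$:

(P1) The values $f(u)$, $\phi(u,t)$ and the differentials $df(u;w-u)$, $d\phi(u,t;w-u)$ are bounded in absolute value by $K$. For fixed $w$, they are continuous in $(u,t)$.

(P2) $|f(u+\tau(w-u))-f(u)-\tau\,df(u;w-u)|\le K\tau^2$, and the same holds for $\phi(\cdot,t)$.

(P3) $\phi(u,\cdot)$ is $K$-Lipschitz on each interval of $T$.

We use only these properties. Hence the cost may contain an integral term, and the isolated points may carry any positive masses.

**Assumption 2.2.** There is a $\beta>0$ such that for every $u\in G$ there is a $w\in G$ with

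$$\phi(u,t)+d\phi(u,t;w-u)\le\psi(u)_+-\beta,\qquad\forall t\in T.\qquad\square\tag{2.2}$$

**Assumption 2.3.** Problem **P** has a solution $\hat u$, with cost $\hat f$. Every sequence in $G$ with $\limsup f(u_k)\le\hat f$ and $\limsup\psi(u_k)\le0$ converges to $\hat u$. □

These three assumptions hold throughout. We call **P** *convex* if $f$ and all $\phi(\cdot,t)$ are convex. In that case Assumption 2.2 is Slater's condition. Assumption 2.3 holds whenever $\hat u$ is the only solution of the relaxed problem.

Let $\hat T\triangleq\{t\mid\phi(\hat u,t)=0\}$. A *multiplier* is a finite measure $\mu\ge0$, supported in $\hat T$, such that

$$df(\hat u;w-\hat u)+\int d\phi(\hat u,t;w-\hat u)\,\mu(dt)\ge0,\qquad\forall w\in G.\tag{2.3}$$

An *allowance* is a continuous, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(a)>0$ for $a>0$. The choice in [Pol.1] is $\omega(a)=\gamma a$. For $u'\in G$, $a=\psi(u')_+$, and a *shift* $\alpha\in[0,1]$, let

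$$F(u\mid u')\triangleq\max\{f(u)-f(u')-\omega(a),\ \psi(u)-a\},\tag{2.4a}$$

$$p_\alpha(u\mid u')\triangleq\frac1{\alpha+\omega(a)+f(u')-f(u)}+\int_T\frac{dt}{\alpha+a-\phi(u,t)}.\tag{2.4b}$$

Fix a tolerance $\kappa\ge0$. We call $u\in G$ a *center* for $(u',\alpha)$ if $F(u\mid u')<0$ and

$$\langle\nabla_up_\alpha(u\mid u'),w-u\rangle_2\ge-\kappa,\qquad\forall w\in G,\tag{2.5a}$$

$$p_\alpha(u\mid u')\le p_\alpha(w\mid u')+\kappa,\qquad\forall w\in G\text{ with }F(w\mid u')<0.\tag{2.5b}$$

When $\kappa=0$, we say that the centers are *exact*.

**Algorithm 2.1.**

*Data:* $u_0\in G$.

*Step 0:* Set $i=0$.

*Step 1:* If $u_i$ solves **P**, stop. Otherwise choose a shift $\alpha_i$ and a center $u_{i+1}$ for $(u_i,\alpha_i)$.

*Step 2:* Replace $i$ by $i+1$ and go to Step 1. □

The accepted iterates of the conceptual algorithm in [Pol.1] are exact centers. Those of the implementable algorithm in [Pol.1] satisfy (2.5a), with $\kappa$ equal to its tolerance plus $\frac12(\operatorname{diam}U)^2$. If **P** is convex, then so is $p_\alpha(\cdot\mid u')$, and (2.5a) implies (2.5b). Thus we cover the first algorithm on all problems and the second on convex ones, for shifts at most one.

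Step 1 can be carried out with $\alpha_i=0$ if $\kappa>0$ or **P** is convex. Indeed, the set $\{F(\cdot\mid u_i)<0\}$ is nonempty by Lemma 2.1 below. By (P3), $p_0(\cdot\mid u_i)$, extended by $+\infty$ outside this set, is lower semicontinuous. One then applies Ekeland's variational principle or, in the convex case, weak compactness.

**Lemma 2.1.** Let $\tau_0=\min\{1,\beta/(2K)\}$. For all $u\in G$ and $\tau\in[0,\tau_0]$, there is a $u^\tau\in G$ with

$$f(u^\tau)\le f(u)+2K\tau,\qquad\psi(u^\tau)\le\psi(u)_+-\beta\tau/2.\tag{2.6}$$

Moreover, there is a $C<\infty$ such that $f(u)\ge\hat f-C\psi(u)_+$ for all $u\in G$.

**Proof.** Let $u^\tau=u+\tau(w-u)$, with $w$ as in (2.2). Then $\phi(u^\tau,t)\le\psi(u)_+-\beta\tau+K\tau^2$, and (2.6) follows. If $\psi(u)_+\le\beta\tau_0/2$, then $\tau=2\psi(u)_+/\beta$ gives a feasible $u^\tau$, so that $\hat f\le f(u)+4K\psi(u)_+/\beta$. Otherwise, use $\hat f-f(u)\le2K$. □

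A *step* is a triple $(u',\alpha,u)$ in which $u$ is a center for $(u',\alpha)$. With each step we associate

$$a\triangleq\psi(u')_+,\qquad e\triangleq f(u')-\hat f,\qquad\epsilon\triangleq\alpha+\omega(a)+f(u')-f(u),\tag{2.7a}$$

$$s(t)\triangleq\alpha+a-\phi(u,t),\qquad\sigma\triangleq\min_Ts,\qquad\rho(t)\triangleq\epsilon^2/s(t)^2.\tag{2.7b}$$

For the step $(u_i,\alpha_i,u_{i+1})$ of Algorithm 2.1, these quantities carry the index $i$. They satisfy $\epsilon>\alpha$, $\sigma>\alpha$, and

$$\psi(u)=a+\alpha-\sigma,\qquad f(u)-\hat f=e+\omega(a)+\alpha-\epsilon,\qquad\sigma=\epsilon\,\|\rho\|_\infty^{-1/2}.\tag{2.8}$$

Multiplying (2.5a) by $\epsilon^2$ shows that $\rho$ is the usual multiplier estimate of the inverse barrier [Fia.1]:

$$df(u;w-u)+\int\rho(t)\,d\phi(u,t;w-u)\,dt\ge-\kappa\epsilon^2,\qquad\forall w\in G.\tag{2.9}$$

By (2.8), a large peak in $\rho$ forces a small reduction in $\psi$. This is the mechanism behind our results.

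**Lemma 2.2.** There are $c\in(0,1)$ and $C<\infty$, depending only on **P**, $\omega$ and $\kappa$, such that every step satisfies

(a) $\int\rho\,dt\le C$;

(b) $\sigma\ge c\epsilon^2$;

(c) $\epsilon\ge c\max\{\omega(a),\,e+\omega(a)\}$;

(d) $\epsilon\le\alpha+\omega(a)+e+Ca$.

**Proof.** By (P1), $\epsilon$ and $\sigma$ are bounded.

(a) Let $w$ be given by (2.2) at $u$. Since $\psi(u)_+\le a$, we have $d\phi(u,t;w-u)\le s(t)-\beta$. Since $\rho s=\epsilon\sqrt\rho$, it follows from (2.9) that

$$\beta\int\rho\,dt\le K+\kappa\epsilon^2+\epsilon\Big(\int_Tdt\Big)^{1/2}\Big(\int\rho\,dt\Big)^{1/2},$$

which gives (a).

(b) If $s$ attains its minimum at an isolated point, then $\int\rho\,dt$ is at least a constant times $\epsilon^2/\sigma^2$. Otherwise, by (P3),

$$\int\rho\,dt\ge\int_0^{1/2}\frac{\epsilon^2\,d\xi}{(\sigma+K\xi)^2}=\frac{\epsilon^2}{\sigma(2\sigma+K)}.$$

In both cases (b) follows from (a).

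(c) Let $(\bar u,E)$ be either $(u',\omega(a))$ or $(\hat u,e+\omega(a))$. Then $\psi(\bar u)_+\le a$, $f(\bar u)+E=f(u')+\omega(a)$, and $E\le\bar E\triangleq2K+\omega(K)$. We may assume that $E>0$. Let $\tau=E\min\{1/(4K),\tau_0/\bar E\}$. By (2.6), $F(\bar u^\tau\mid u')<0$, and all denominators in $p_\alpha(\bar u^\tau\mid u')$ are at least a constant times $E$. Hence (2.5b) gives, for some constant $C_1$,

$$1/\epsilon\le p_\alpha(u\mid u')\le(C_1+\kappa\bar E)/E.$$

(d) This follows from (2.8) and Lemma 2.1. □

From now on $c$ and $C$ denote constants for which both lemmas hold. By (2.8), (b) and (c),

$$\psi(u)\le a+\alpha-c^3\omega(a)^2,\qquad f(u)-\hat f\le(1-c)(e+\omega(a))_++\alpha.\tag{2.10}$$

A sequence of steps $(u_k',\alpha_k,u_k)$ is *vanishing* if $a_k\to0$, $\alpha_k\to0$, and $\limsup e_k\le0$.

**Lemma 2.3.** (a) Along a vanishing sequence, $\epsilon_k\to0$, $u_k\to\hat u$, and $s_k\to\hat s\triangleq-\phi(\hat u,\cdot)$ uniformly. Every weak* accumulation point of the bounded sequence $\rho_k\,dt$ is a multiplier. If no multiplier has a bounded density with respect to $dt$, then $\sigma_k/\epsilon_k\to0$.

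(b) If Algorithm 2.1 constructs an infinite sequence of infeasible controls and $\alpha_i\to0$, then its steps form a vanishing sequence.

**Proof.** (a) Lemma 2.2(d) gives $\epsilon_k\to0$. Since $F(u_k\mid u_k')<0$, Assumption 2.3 gives $u_k\to\hat u$, and hence $s_k\to\hat s$. Let $\mu$ be an accumulation point. Passing to the limit in (2.9) gives (2.3). Since $\int s_k\rho_k\,dt=\epsilon_k\int\sqrt{\rho_k}\,dt\to0$, $\mu$ is supported in $\hat T$. If $\|\rho_k\|_\infty$ is bounded along a subsequence, then some accumulation point has a bounded density. The last claim therefore follows from (2.8).

(b) The $a_i$ decrease, so $\sigma_i=\alpha_i+a_i-a_{i+1}\to0$. By Lemma 2.2(b), $\epsilon_i\to0$. By Lemma 2.2(c), $a_i\to0$ and $\limsup e_i\le0$. □

## 3. Problems Without Bounded Multipliers

In this section $\omega(a)=\gamma a$, with $\gamma>0$ arbitrary, and **P** need not be convex. We write $y_i\sim z_i$ if $y_i/z_i\to1$, and $y_i\asymp z_i$ if this ratio is eventually bounded above and away from zero. We begin with a bound that holds whatever the multipliers are.

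**Theorem 3.1.** If $\alpha_i=O(1/i^2)$, then $\psi(u_i)_+=O(1/i)$ and $|f(u_i)-\hat f|=O(1/i)$.

**Proof.** Let $\alpha_i\le D/i^2$, and choose $A\ge a_1$ with $c^3\gamma^2A^2\ge2A+4D$. Suppose that $a_i\le A/i$ but $a_{i+1}>A/(i+1)$. Then $a_i>A/(i+1)$ also, and (2.10) gives

$$a_{i+1}\le\frac Ai-\frac{2A+4D}{(i+1)^2}+\frac D{i^2}\le\frac A{i+1},$$

a contradiction. Hence $a_i\le A/i$ for all $i\ge1$. The bound on the cost follows from the second inequality in (2.10) and from $e_i\ge-Ca_i$. □

**Theorem 3.2.** Suppose that no multiplier has a bounded density. Then for every $R>0$ there is a $\delta>0$ with the following property. If $\alpha_i\le\delta$ for all $i$, $\alpha_i\to0$, and

$$0<\psi(u_0)\le\delta,\qquad f(u_0)-\hat f\le R\,\psi(u_0),\tag{3.1}$$

then no iterate is feasible, $u_i\to\hat u$, $\epsilon_i\asymp a_i$, and $\psi(u_{i+1})/\psi(u_i)\to1$.

**Proof.** Increasing $R$ if necessary, we can find $\eta\in(0,1)$ such that

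$$(1-c)(R+\gamma)+\eta\le R(1-\eta).$$

Let $C_R=2(R+\gamma+C)$. There is a $\delta>0$ such that every step with $0<a\le\delta$, $\alpha\le\delta$ and $e\le Ra$ satisfies $\sigma\le\epsilon\min\{1/2,\eta/C_R\}$. Otherwise we could construct a vanishing sequence contradicting Lemma 2.3(a).

Consider such a step. Since $\alpha<\sigma\le\epsilon/2$, Lemma 2.2(d) gives $\epsilon\le C_Ra$. Hence $\alpha<\sigma\le\eta a$. By (2.8) and (2.10),

$$(1-\eta)a\le\psi(u)<a,\qquad f(u)-\hat f\le[(1-c)(R+\gamma)+\eta]\,a\le R\,\psi(u).$$

Thus all iterates satisfy (3.1), and $c\gamma a_i\le\epsilon_i\le C_Ra_i$. By Lemma 2.3, $u_i\to\hat u$ and $\sigma_i=o(a_i)$, so that $a_{i+1}/a_i\to1$. □

The set (3.1) contains the open set $\{u\in G\mid f(u)<\hat f,\ \psi(u)<\delta\}$. This set has $\hat u$ in its closure, because zero is not a multiplier and hence $df(\hat u;w-\hat u)<0$ for some $w\in G$.

Next we determine the rate. We say that the constraints are *smooth in time* if, on each interval, the time derivative $\dot\phi(u,t)$ exists, is continuous in $(u,t)$, and is Lipschitz in $t$ uniformly in $u$. This holds if all state constraints have order at least two, i.e., if $\langle\nabla g^j(x),h(x,v)\rangle$ does not depend on $v$. Given a vanishing sequence of steps, we consider two types of points $\hat t\in\hat T$.

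(T1) *Transversal terminal contact:* $\hat t$ is the right end of an interval, and $b\triangleq\dot\phi(\hat u,\hat t)>0$.

(T2) *Regular touch point:* $\hat t$ is interior to an interval, and there is a $b>0$ with the following property. For each $\eta>0$ there is a neighborhood of $\hat t$ on which $|\ddot\phi(u_k,t)+b|\le\eta$ a.e., for all large $k$.

For smooth data with $\ddot\phi(\hat u,\hat t)=-b<0$, (T2) is automatic if the order is at least three. For order two, it holds if $\hat u$ is continuous and $u_k\to\hat u$ uniformly.

**Lemma 3.1.** Suppose that the constraints are smooth in time, and that $\hat t$ is of type (T1) or (T2) for a vanishing sequence. Then $\hat t$ has a compact neighborhood $I$ in $T$ such that, with $\tilde\sigma_k=\min_Is_k$,

$$\int_I\rho_k\,dt\sim\frac{\epsilon_k^2}{b\,\tilde\sigma_k}\quad\text{for (T1)},\qquad\int_I\rho_k\,dt\sim\frac{\pi\epsilon_k^2}{\sqrt{2b}\,\tilde\sigma_k^{3/2}}\quad\text{for (T2)}.\tag{3.2}$$

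**Proof.** For $0<\eta\le b/2$, let $I_\eta$ be a compact interval that is a neighborhood of $\hat t$ and on which, for large $k$, $|\dot s_k+b|\le\eta$ in case (T1), and $|\ddot s_k-b|\le\eta$ in case (T2). We may assume that $I_\eta\subset I\triangleq I_{b/2}$.

On $I$, the limit $\hat s$ is strictly decreasing or strictly convex, so it vanishes only at $\hat t$. Hence $\tilde\sigma_k\to0$, the minimizer $t_k$ of $s_k$ on $I$ tends to $\hat t$, and $\int_{I\setminus I_\eta}s_k^{-2}dt$ stays bounded.

In case (T1), $t_k=\hat t$, and on $I_\eta$ the function $s_k$ lies between the two functions $\tilde\sigma_k+(b\pm\eta)|t-t_k|$. In case (T2), $\dot s_k(t_k)=0$, and $s_k$ lies between the two functions $\tilde\sigma_k+\frac12(b\pm\eta)(t-t_k)^2$. Now

$$\int_0^\infty\frac{d\xi}{(\sigma+b\xi)^2}=\frac1{b\sigma},\qquad\int_{-\infty}^\infty\frac{d\xi}{(\sigma+b\xi^2/2)^2}=\frac{\pi}{\sqrt{2b}\,\sigma^{3/2}},$$

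and truncation at a fixed distance from zero changes these integrals by $O(1)$. Letting first $k\to\infty$ and then $\eta\to0$, we obtain (3.2). □

**Theorem 3.3.** Suppose that the constraints are smooth in time, and that every multiplier has an atom at a point $\hat t$ of an interval. Let $\{u_i\}$ be as in Theorem 3.2, with shifts that tend to zero at least geometrically.

(a) If $\hat t$ is of type (T1), then $\psi(u_i)\asymp1/i$.

(b) If $\hat t$ is of type (T2), and $\hat T$ contains no end of an interval, then $\psi(u_i)\asymp1/i^3$.

**Proof.** Let $q=2$ in case (a) and $q=4/3$ in case (b). We have $\liminf\int_I\rho_i\,dt>0$, since otherwise Lemma 2.3 would give a multiplier with no atom at $\hat t$. Hence $\sigma_i\le\tilde\sigma_i=O(\epsilon_i^q)$, by (3.2).

In case (a), the reverse bound is Lemma 2.2(b). In case (b), let $t_i$ minimize $s_i$ on $T$. Its distance from $\hat T$ tends to zero. If $t_i$ is an isolated point, then $\epsilon_i=O(\sigma_i)$ by Lemma 2.2(a). Otherwise, for large $i$, $t_i$ is bounded away from the ends of its interval and $\dot s_i(t_i)=0$. Then $s_i(t)\le\sigma_i+O((t-t_i)^2)$, and Lemma 2.2(a) gives $\epsilon_i^2\sigma_i^{-3/2}=O(1)$.

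Thus $\sigma_i\asymp\epsilon_i^q\asymp a_i^q$ in both cases. Since $a_{i+1}/a_i\to1$, the geometric decay of the shifts gives $\alpha_i=o(a_i^q)$. Consequently $a_i-a_{i+1}\sim\sigma_i$, and

$$a_{i+1}^{1-q}-a_i^{1-q}\sim(q-1)\,\sigma_i/a_i^q.\tag{3.3}$$

Summation gives $a_i\asymp i^{-1/(q-1)}$. □

## 4. Convex Problems and the Critical Scale Factor

**Assumption 4.1.** Problem **P** is convex and has exactly one multiplier $\hat\mu$, which is not zero. □

Let $\hat\rho$ be the density of the absolutely continuous part of $\hat\mu$, let $\Lambda\triangleq\hat\mu(T)$, and let $H\triangleq\int\sqrt{\hat\rho}\,dt$. By convexity,

$$f(u)+\Lambda\psi(u)\ge f(u)+\int\phi(u,t)\,\hat\mu(dt)\ge\hat f,\qquad\forall u\in G.\tag{4.1}$$

We need the following expansion, which holds for any allowance. For finitely many constraints and unperturbed bounds, the appearance of the square roots of the multipliers is classical (see [Fia.1]).

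**Lemma 4.1.** Under Assumption 4.1, along every vanishing sequence,

$$f(u_k)-\hat f=H\epsilon_k-\Lambda(a_k+\alpha_k)+o(\epsilon_k+a_k).\tag{4.2}$$

**Proof.** Let $H_k=\int\sqrt{\rho_k}\,dt$, and recall that $\phi(u_k,\cdot)=a_k+\alpha_k-s_k$. By convexity and (2.9) with $w=\hat u$,

$$\hat f\ge f(u_k)+\int\rho_k\,\phi(u_k,t)\,dt-\kappa\epsilon_k^2.$$

Therefore

$$f(u_k)-\hat f\le\epsilon_kH_k-(a_k+\alpha_k)\int\rho_k\,dt+\kappa\epsilon_k^2.\tag{4.3a}$$

On the other hand, $s_k\hat\rho=\epsilon_k\hat\rho/\sqrt{\rho_k}\ge\epsilon_k(2\sqrt{\hat\rho}-\sqrt{\rho_k})$. Hence (4.1) gives

$$f(u_k)-\hat f\ge\epsilon_k(2H-H_k)-\Lambda(a_k+\alpha_k).\tag{4.3b}$$

By Lemma 2.3, $\rho_k\,dt\to\hat\mu$ weak*, so that $\int\rho_k\,dt\to\Lambda$. Since $\alpha_k<\epsilon_k$, it remains to show that $\limsup H_k\le H$.

This is a standard semicontinuity argument. For every continuous $\chi>0$ we have $2\sqrt{\rho_k}\le\chi\rho_k+1/\chi$, and hence

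$$2\limsup H_k\le\int\chi\,d\hat\mu+\int dt/\chi.$$

By approximation in $L_1(\hat\mu+dt)$, this also holds for Borel functions $\chi$ with values in $[1/j,j]$. Let $\chi=1/j$ on a $dt$-null set that carries the singular part of $\hat\mu$. Elsewhere, let $\chi$ be $\hat\rho^{-1/2}$ truncated to $[1/j,j]$. Then $\chi\hat\rho+1/\chi\le\hat\rho+1$ a.e., and the right-hand side tends to $2H$ as $j\to\infty$, by dominated convergence. □

**Corollary 4.1.** In Theorem 3.3, suppose in addition that Assumption 4.1 holds and that $\hat T=\{\hat t\}$. Then $f(u_i)-\hat f\sim-\Lambda\psi(u_i)$, and

$$\psi(u_i)\sim\frac{b\Lambda}{\gamma^2\,i}\quad\text{in case (a)},\qquad\psi(u_i)\sim\frac{54\,b\Lambda^2}{\pi^2\gamma^4\,i^3}\quad\text{in case (b)}.\tag{4.4}$$

**Proof.** Here $H=0$, $\epsilon_i\asymp a_i$, $\alpha_i=o(a_i)$, and $a_{i+1}\sim a_i$. By (4.2), $e_i\sim-\Lambda a_i$. Hence $\epsilon_i=\alpha_i+\gamma a_i+e_i-e_{i+1}\sim\gamma a_i$. For large $i$ we have $\tilde\sigma_i=\sigma_i$, and $\int_I\rho_i\,dt\to\Lambda$. By (3.2), $\sigma_i/a_i^q$ tends to $\gamma^2/(b\Lambda)$ in case (a), and to $[\pi\gamma^2/(\Lambda\sqrt{2b})]^{2/3}$ in case (b). Now sum (3.3). □

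We turn to bounded multipliers. Weak* convergence gives only $\liminf\|\rho_k\|_\infty\ge\|\hat\rho\|_\infty$, so we must exclude overshoot.

**Assumption 4.2.** The multiplier is $\hat\mu=\hat\rho\,dt$, with $M\triangleq\|\hat\rho\|_\infty<\infty$, and $\|\rho_k\|_\infty\to M$ along every vanishing sequence. □

Under Assumption 4.1, this holds if $\hat T$ consists of isolated points of $T$. Indeed, $\rho_k$ then tends to zero uniformly on the intervals, and converges to $\hat\rho$ at each isolated point. Proposition 4.1 below verifies it for a class of problems with boundary arcs.

Let $\zeta\triangleq M^{-1/2}$ and $J\triangleq H-\zeta\Lambda$. Since $\zeta\hat\rho\le\sqrt{\hat\rho}$, we have $0\le J\le H$.

**Theorem 4.1.** Suppose that Assumptions 4.1 and 4.2 hold and that $\omega(a)=\gamma a$. Suppose that $\alpha_i\to0$, and that $\alpha_i\le\psi(u_i)^2$ whenever $u_i$ is infeasible. Let $\gamma^*$ be defined by (1.2).

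(a) If $\gamma>\gamma^*$, then from every $u_0\in G$, Algorithm 2.1 constructs a feasible control in finitely many steps.

(b) If $0<\gamma<\gamma^*$, then there is an open subset of $G$, with $\hat u$ in its closure, from which no iterate is feasible. For $u_0$ in this set, $\psi(u_{i+1})/\psi(u_i)$ converges to the larger root of

$$(1+H)r^2-(1+H+J-\zeta\gamma)\,r+J=0.\tag{4.5}$$

**Proof.** For infeasible $u$, let

$$y(u)\triangleq\zeta\,[f(u)-\hat f+\Lambda\psi(u)]/\psi(u),$$

which is nonnegative by (4.1). Consider a vanishing sequence with $a_k>0$ and $\alpha_k\le a_k^2$, and let $r_k=\psi(u_k)/a_k$. Since $\epsilon_k\ge c\gamma a_k$, both $\alpha_k$ and the error in (4.2) are $o(\epsilon_k)$. From (2.8), (4.2) and Assumption 4.2, we obtain

$$\begin{aligned}
a_k-\psi(u_k)&=(\zeta+o(1))\,\epsilon_k,\\
e_k+\Lambda a_k+\gamma a_k&=(1+H+o(1))\,\epsilon_k,\\
f(u_k)-\hat f+\Lambda\psi(u_k)&=(J+o(1))\,\epsilon_k.
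\end{aligned}$$

Eliminating $\epsilon_k$ gives

$$y(u_k')+\zeta\gamma=(1+H+o(1))(1-r_k),\tag{4.6a}$$

$$r_k\,y(u_k)=(J+o(1))(1-r_k)\qquad\text{if }r_k>0.\tag{4.6b}$$

Define $Q(r)\triangleq(1-r)(1+H-J/r)$ on $(0,1]$. This function is concave, $Q(1)=0$, and

$$\sup Q=(\sqrt{1+H}-\sqrt J)^2=\zeta\gamma^*.$$

(a) Suppose that no iterate is feasible. By Lemma 2.3(b), the steps form a vanishing sequence, and $r_i=a_{i+1}/a_i\in(0,1)$. Let $\underline r=\liminf r_i$. By (4.6a),

$$\limsup y(u_i)=(1+H)(1-\underline r)-\zeta\gamma.$$

If $J=0$, then $y\ge0$ gives $\zeta\gamma\le1+H=\zeta\gamma^*$. If $J>0$, then (4.6b) and the boundedness of $y(u_i)$ show that $\underline r>0$ and that $\limsup y(u_i)=J(1-\underline r)/\underline r$. Hence $\zeta\gamma=Q(\underline r)\le\zeta\gamma^*$. Both cases contradict $\gamma>\gamma^*$.

(b) Choose $\bar r\in(0,1)$ with $Q(\bar r)>\zeta\gamma$. Then we can choose $\bar y>0$ with

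$$J(1-\bar r)/\bar r<\bar y<(1+H)(1-\bar r)-\zeta\gamma.$$

Any sequence of steps with $0<a_k\to0$, $\alpha_k\le a_k^2$ and $y(u_k')\le\bar y$ is vanishing. By (4.6a,b), it satisfies $\liminf r_k>\bar r$ and $\limsup y(u_k)<\bar y$. Hence there is a $\delta>0$ such that the algorithm cannot leave the open set

$$W\triangleq\{u\in G\mid0<\psi(u)<\delta,\ y(u)<\bar y\},$$

and such that $r_i>\bar r$ whenever $u_i\in W$.

For $u_0\in W$, (4.6a,b) give $r_{i+1}=\Phi(r_i)+o(1)$, where

$$\Phi(r)\triangleq1-\frac{\zeta\gamma+J(1-r)/r}{1+H}.$$

Since $\Phi$ is continuous and nondecreasing on $[\bar r,1]$, both $\liminf r_i$ and $\limsup r_i$ are fixed points of $\Phi$. The fixed points are the solutions of $Q(r)=\zeta\gamma$. By concavity there is exactly one in $[\bar r,1]$, and it is the larger root of (4.5).

It remains to show that $\hat u$ is in the closure of $W$. The function $V(a)\triangleq\inf\{f(u)\mid u\in G,\ \psi(u)\le a\}$ is convex, nonincreasing, and finite near zero. Let $-\Lambda'$ be its right derivative at zero. Then $f+\Lambda'\psi\ge\hat f$ on $G$. The nonnegative measures of mass $\Lambda'$ form a weak* compact convex set. By the minimax theorem [Fan.1], one of them satisfies $f(u)+\int\phi(u,t)\,\mu(dt)\ge\hat f$ for all $u\in G$. Such a measure is a multiplier, so $\Lambda'=\Lambda$.

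Thus, as $a\downarrow0$, there are controls $w_a$ with $\psi(w_a)\le a$ and $f(w_a)=\hat f-\Lambda a+o(a)$. By (4.1), $\psi(w_a)\sim a$. Hence $y(w_a)\to0$, so that $w_a\in W$ for small $a$, and $w_a\to\hat u$ by Assumption 2.3. □

The regularity of the multiplier in the next result is of the kind established in [Hag.1]. What we need in addition is the absence of overshoot.

**Proposition 4.1.** Let $\dot x=Ax+Bu$ and

$$f(u)=g^0(x^u(1))+\int_0^1\big[\ell(x^u(t))+\tfrac12\|u(t)\|^2\big]\,dt,$$

where $g^0$ and $\ell$ are convex, with locally Lipschitz gradients. Let the only constraint be $\phi(u,t)=\langle z,x^u(t)\rangle-z_0\le0$, with $B^Tz\ne0$, and let Slater's condition hold. Suppose that $\hat T$ is a finite union of nondegenerate closed intervals in $(0,1)$. Suppose also that, near $\hat T$, $\hat u$ takes its values in a compact subset of the interior of $U$. Then the multiplier is unique, and Assumption 4.2 holds for exact centers.

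**Proof.** Given a control $u$ with state $x$ and a measure $\mu$, define the adjoint by

$$\lambda(t)=\nabla g^0(x(1))+\int_t^1[A^T\lambda+\nabla\ell(x)]\,d\xi+z\,\mu((t,1]).\tag{4.7}$$

Conditions (2.3), and (2.9) with $\kappa=0$, both state that $u=\Pi_U(-B^T\lambda)$ a.e., where $\Pi_U$ is the projection onto $U$. On an open interval where $u$ is interior to $U$, we therefore have $u=-B^T\lambda$. There the slack satisfies $\dot s=-\langle z,Ax-BB^T\lambda\rangle$, and, as a distribution,

$$\ddot s=\|B^Tz\|^2\,[\Psi(x,\lambda)-\mu],\tag{4.8}$$

where

$$\Psi(x,\lambda)\triangleq-\frac{\langle z,A(Ax-BB^T\lambda)\rangle+\langle BB^Tz,A^T\lambda+\nabla\ell(x)\rangle}{\|B^Tz\|^2}.$$

Multipliers exist by Slater's condition. Let $\hat\mu$ be one, with adjoint $\hat\lambda$, and let $\hat x=x^{\hat u}$. By (4.8), an atom of $\hat\mu$ would make $\dot{\hat s}$ jump downward at a minimizer of $\hat s$, which is impossible. Since $\hat s=0$ on $\hat T$, (4.8) now shows that $\hat\mu$ has the density $\Psi(\hat x,\hat\lambda)$ on $\hat T$. Substituting this in (4.7) gives a linear Volterra equation for $\hat\lambda$. Hence $\hat\mu$ is unique, and $M=\max_{\hat T}\Psi(\hat x,\hat\lambda)$.

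Along a vanishing sequence, $\rho_k\,dt\to\hat\mu$ weak*. Since $\hat\mu$ has no atoms, $\int_t^1\rho_k\,d\xi\to\hat\mu((t,1])$ uniformly in $t$. By (4.7) and Gronwall's inequality, $\lambda_k\to\hat\lambda$ uniformly, and hence $u_k\to\hat u$ uniformly. Therefore, for large $k$, $s_k$ is twice continuously differentiable and satisfies (4.8) on a fixed neighborhood of $\hat T$.

A minimizer $t_k$ of $s_k$ approaches $\hat T$, so $\ddot s_k(t_k)\ge0$ for large $k$. Consequently

$$\|\rho_k\|_\infty=\rho_k(t_k)\le\Psi(x^{u_k}(t_k),\lambda_k(t_k))\le M+o(1).$$

The reverse inequality follows from weak* convergence. □

## 5. A Phase I That Ends

Inequality (2.10) shows how to remove the difficulty. The next theorem requires neither convexity nor any condition on the multipliers.

**Theorem 5.1.** Suppose that $\omega(a)/\sqrt a\to\infty$ as $a\downarrow0$. Suppose that $\alpha_i\to0$, and that $\alpha_i\le\psi(u_i)$ whenever $u_i$ is infeasible. Then from every $u_0\in G$, Algorithm 2.1 constructs a feasible control in finitely many steps. From then on the iterates are feasible, and

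$$f(u_{i+1})-\hat f\le(1-c)(f(u_i)-\hat f)+\alpha_i.\tag{5.1}$$

**Proof.** If no iterate is feasible, then $a_i\to0$ by Lemma 2.3(b). But then (2.10) gives $\psi(u_{i+1})\le2a_i-c^3\omega(a_i)^2<0$ for large $i$, a contradiction. Feasibility persists because $F(u_{i+1}\mid u_i)<0$, and (5.1) is (2.10) with $a=0$. □

The square root is the exact borderline.

**Theorem 5.2.** Suppose that Assumption 4.1 holds, that the constraints are smooth in time, and that $\hat T$ is a single point of type (T1). Let $\alpha_i=0$, and suppose that $\omega(a)/\sqrt a\to\Gamma<\infty$ as $a\downarrow0$.

(a) If $\Gamma>\sqrt{b\Lambda}$, then phase I ends from every $u_0\in G$.

(b) If $\Gamma<\sqrt{b\Lambda}$ and $0<R<\sqrt{b\Lambda}-\Gamma$, then there is a $\delta>0$ such that no iterate is feasible whenever

$$0<\psi(u_0)\le\delta,\qquad f(u_0)-\hat f\le R\sqrt{\psi(u_0)}.\tag{5.2}$$

**Proof.** Consider a vanishing sequence with $a_k>0$ and $\alpha_k=0$. As in Corollary 4.1, Lemma 3.1 gives $\sigma_k\sim\epsilon_k^2/(b\Lambda)$. Since $H=0$, (4.2) and (2.8) give

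$$f(u_k)-\hat f=o(\epsilon_k)+O(a_k),\qquad(1+o(1))\,\epsilon_k=e_k+\omega(a_k)+O(a_k).\tag{5.3}$$

(a) If no iterate is feasible, then the steps form a vanishing sequence. Since $e_i\ge-Ca_i$, (5.3) gives $\liminf\epsilon_i/\sqrt{a_i}\ge\Gamma$. Hence $\sigma_i>a_i$ for large $i$, so that $u_{i+1}$ is feasible, a contradiction.

(b) Any sequence of unshifted steps with $0<a_k\to0$ and $e_k\le R\sqrt{a_k}$ is vanishing. By (5.3), $\limsup\epsilon_k/\sqrt{a_k}\le R+\Gamma$. Therefore

$$\liminf\frac{\psi(u_k)}{a_k}\ge1-\frac{(R+\Gamma)^2}{b\Lambda}>0,\qquad f(u_k)-\hat f=o(\sqrt{a_k}).$$

It follows that, for $\delta$ small enough, the algorithm cannot leave the set (5.2). □

In Example 6.1 below, $b\Lambda$ can be arbitrarily large. Hence we have the following.

**Corollary 5.1.** Let $\alpha_i=0$ and $\omega(a)=\gamma a^\theta$, with $\gamma,\theta>0$ fixed. Phase I ends from every initial control, on every problem satisfying Assumptions 2.1–2.3, if and only if $\theta<1/2$. □

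## 6. Examples

In each example the Lagrangian is strongly convex, which gives Assumption 2.3. The stated solutions and multipliers can be checked by substitution in (2.3).

**Example 6.1.** Let $\dot x^1=x^2$, $\dot x^2=u$, $x(0)=(-1,0)$, $U=[-4,4]$, and $\nu>0$. Consider

$$\min\Big\{\tfrac12\int_0^1u^2\,dt-(3+\nu)\,x^1(1)\ \Big|\ x^1(t)\le0,\ \forall t\in[0,1]\Big\}.\tag{6.1}$$

The control $u=0$ is a Slater point. The solution is $\hat u(t)=3(1-t)$. The only contact is at $t=1$, with $b=3/2$, and $\hat\mu=\nu\delta_1$. By Corollary 4.1, the runs of Theorem 3.3 satisfy

$$\psi(u_i)\sim\frac{3\nu}{2\gamma^2\,i}.$$

In contrast, from a feasible start with zero shifts, (5.1) and (4.2) give $e_{i+1}=o(e_i)$. Thus the method converges superlinearly from one side of the boundary, and only like $1/i$ from the other.

Now impose the constraint only at the times $j/N$, $j=1,\dots,N$, each with mass $1/N$. The solution does not change, while $M=N\nu$, $H=\sqrt{\nu/N}$, and $J=0$. By Theorem 4.1,

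$$\gamma^*=\sqrt{N\nu}+\nu,$$

and for $\gamma<\gamma^*$ the limiting ratio is $1-\gamma/\gamma^*$. For $\nu=1$, $\gamma=2$ and $N=40$, this ratio is about $0.73$. A coarse mesh therefore conceals the sublinear rate, and no fixed $\gamma$ guarantees termination on all meshes.

**Example 6.2.** Keep the dynamics and the constraint of Example 6.1, but let $x(0)=(-5/48,1/2)$, $U=[-2,2]$, and $f(u)=\frac12\int_0^1u^2\,dt+x^1(1)$. The control $u=-2$ is a Slater point. We find that

$$\hat u(t)=-(1-t)-(1/2-t)_+,\qquad\hat T=\{1/2\},\qquad\hat\mu=\delta_{1/2}.$$

Exact centers have the form $u(t)=\Pi_U\big(t-1-\int_t^1(\xi-t)\rho(\xi)\,d\xi\big)$. By Lemma 2.2(a) they are uniformly Lipschitz, so they converge uniformly, and (T2) holds with $b=1/2$. For exact centers, the runs of Theorem 3.3 therefore satisfy $\psi(u_i)\sim27/(\pi^2\gamma^4i^3)$.

**Example 6.3.** Let $\dot x=u$, $x(0)=-\nu/32$, $U=[-\nu,\nu]$, and $\nu>0$. Consider

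$$\min\Big\{\int_0^1\big(\tfrac12u^2-\nu x\big)\,dt+\tfrac\nu4\,x(1)\ \Big|\ x(t)\le0,\ \forall t\in[0,1]\Big\}.\tag{6.2}$$

The control $u=0$ is a Slater point. The optimal state is $-\frac\nu2\operatorname{dist}(t,[\frac14,\frac34])^2$, and $\hat\rho=\nu$ on $\hat T=[\frac14,\frac34]$. For exact centers, Proposition 4.1 and Theorem 4.1 give $\gamma^*=\sqrt\nu+\nu/2$. Hence the value $\gamma=2$ guarantees termination if $\nu<6-2\sqrt5$, and does not if $\nu>6-2\sqrt5$.

## 7. Conclusion

Under our assumptions, the termination of phase I is governed by the peak of the multiplier density. When every multiplier is singular or unbounded, no linear allowance suffices. In the regular convex case, the scale factor has the threshold (1.2). An allowance that dominates the square root of the violation ends phase I in all these cases, and it changes only a constant in the subproblem.

We have counted centers, and not the work needed to compute them. We have not decided the case $\gamma=\gamma^*$, nor found the threshold for bounded multipliers when Assumption 4.2 fails.
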